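\documentclass[aps,prl,reprint]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{A trace law for synchronization modes in networks of oscillator populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Theories of chimera states and partial synchrony usually assume that one population of oscillators is synchronized. We prove conditions under which this must happen. Consider finitely many finite populations of identical Kuramoto--Sakaguchi oscillators, and let $\kappa$ be the real part of the trace of their coupling matrix. For almost every initial condition, the product of the population diameters is at most $e^{-\kappa t}$ times a power of $t$. Hence no cross coupling can keep all populations desynchronized when $\kappa>0$, and this threshold is sharp. For two populations with $\kappa>0$ and equal cross couplings of lag $|\alpha|<\pi/2$, one fixed population synchronizes. At large finite sizes, and off explicit bifurcation sets, the other one either synchronizes or obeys on time average the critical balance of self-organized quasiperiodicity. This covers the classical two-population chimera model. Bipartite networks have $\kappa=0$. We show that under shared noise, however weak, at least one of their populations synchronizes almost surely. Each population synchronizes if its transverse exponent in the two-unit circuit is negative, and fails to if it is positive. The same holds for excitatory--inhibitory networks of identical quadratic integrate-and-fire neurons with shared current and conductance noise and smooth instantaneous synapses of any strength.
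\end{abstract}

\maketitle

When several populations of oscillators interact, one of them often synchronizes perfectly while another stays spread around the circle. In symmetric networks this is called a chimera state~\cite{MKB04,AMS08}. In circuits of excitatory (E) and inhibitory (I) neurons, a related form of partial synchrony (PS) lets one cell type fire regularly while the other skips cycles~\cite{Boe17}. Analyses of such states usually start by assuming that one population is synchronized. We ask when this is forced, and what the other population can then do.

Our main model is the Kuramoto--Sakaguchi (KS) network~\cite{SK86} with $M$ populations of sizes $N_\sigma\ge2$,
\begin{equation}
\dot\theta_j^\sigma=\omega_\sigma+\im\big(H_\sigma e^{-i\theta_j^\sigma}\big),
\qquad H_\sigma=\sum_\tau c_{\sigma\tau}z_\tau .
\label{KS}
\end{equation}
Here $z_\tau=N_\tau^{-1}\sum_k e^{i\theta_k^\tau}$ are the order parameters, and the complex numbers $c_{\sigma\tau}=K_{\sigma\tau}e^{i\alpha_{\sigma\tau}}$ contain the coupling strengths and phase lags. The central parameter will be the net recurrent attraction
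\begin{equation}
\kappa=\re\tr c=\sum_\sigma K_{\sigma\sigma}\cos\alpha_{\sigma\sigma}.
\label{kappa}
\end{equation}

For one population, the global dynamics is understood through the Watanabe--Strogatz reduction~\cite{WS94}, its interpretation by M\"obius maps~\cite{MMS09}, and hyperbolic geometry~\cite{CEM17,CEM19}. The reduction extends to several populations~\cite{PR08,JC21}. There, however, the results on chimeras that we know of are local, numerical, or confined to the Ott--Antonsen manifold~\cite{OA08,AMS08,PAA16,MPA16}. Abrams \emph{et al.}~\cite{AMS08} observed that their simulations end either in full synchrony (S) or in a chimera. With different lags within and between populations, Bick \emph{et al.}~\cite{BPM18} found chaotic attractors on which neither population is synchronized.

Pom\'es, Pietras, and Montbri\'o~\cite{PPM26} recently found PS-states in the bipartite case, $M=2$ and $c_{\sigma\sigma}=0$, which they derived from an E--I network of quadratic integrate-and-fire (QIF) neurons. Their desynchronized population is critical: its field neither gathers nor disperses it. This is the mechanism of self-organized quasiperiodicity (SOQ)~\cite{RP07}, and they suggested that it may also underlie chimeras in networks with recurrent coupling. They noted as well that the three eigenvalues of their PS-state satisfy $\lambda=\lambda_++\lambda_-$.

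This Letter starts from that identity, which reflects a general law: the M\"obius-invariant phase volume grows at the constant rate $\kappa$. Theorem~\ref{T1} deduces that the populations cannot all stay desynchronized when $\kappa>0$. Theorem~\ref{T2} proves the suggested criticality, as a time average, for two large populations with $\kappa>0$, equal cross couplings, and generic parameters. Theorem~\ref{T3} adds shared noise and reaches the bipartite borderline $\kappa=0$. It also applies directly to QIF networks with smooth instantaneous synapses, without a weak-coupling approximation. All three results concern finite networks and infinite time, and none uses the Ott--Antonsen ansatz.

Within a population we drop the index $\sigma$ and write $d_{jk}=|e^{i\theta_j}-e^{i\theta_k}|$. Its diameter is $\delta_\sigma=\max d_{jk}$, and it \emph{synchronizes} if $\delta_\sigma\to0$. We put $n=\sum_\sigma N_\sigma$. ``Almost every'' refers to Lebesgue measure on the $n$-torus, and $C$ denotes positive constants that do not depend on time.

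\emph{Distances and phase volume.---}Call a function \emph{first-harmonic} if it is a real linear combination of $1$, $\cos\theta$, and $\sin\theta$. Every such function satisfies
\begin{equation}
[f(\theta)-f(\vartheta)]\cot\tfrac{\theta-\vartheta}{2}=f'(\theta)+f'(\vartheta).
\label{trig}
\end{equation}
All members of population $\sigma$ move in the same first-harmonic field $f_\sigma(\theta)=\omega_\sigma+\im(H_\sigma e^{-i\theta})$. Primes on $f_\sigma$ denote derivatives at fixed mean field. Define
\[
\ell_j=f_\sigma'(\theta_j),\qquad L_j(t)=\int_0^t\ell_j\,ds ,
\]
so that $L_j/t$ is the finite-time transverse Lyapunov exponent of oscillator $j$. Equation~\eqref{trig} gives
\begin{equation}
d_{jk}(t)=d_{jk}(0)\,e^{[L_j(t)+L_k(t)]/2}.
\label{pair}
\end{equation}

We record two consequences for $N=N_\sigma\ge3$ distinct initial phases. First, $e^{L_j}$ is a constant multiple of $d_{jk}d_{jl}/d_{kl}$. So all $L_j$ are bounded if all distances are bounded below. Second, let $\delta'_\sigma$ be the smallest diameter obtainable by deleting one oscillator. Then
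\begin{equation}
\delta'_\sigma(t)\le C\min_{j\ne k}d_{jk}(t),
\label{outlier}
\end{equation}
with $C$ depending only on the initial phases. To see this, relabel at time $t$ so that $L_1\ge\dots\ge L_N$. The inequality $d_{12}\le d_{1N}+d_{2N}$ gives $L_2\le L_N+C$. Deleting oscillator 1 leaves a diameter of at most $2e^{L_2}$, while every distance is at least $e^{L_N}\min d_{jk}(0)$.

Now consider the classical M\"obius-invariant volume
\begin{equation}
d\V=w\,d^n\theta,\qquad w=\prod_\sigma\prod_{j=1}^{N_\sigma}\frac1{d^\sigma_{j,j+1}},
\label{vol}
\end{equation}
with cyclic indices, on configurations with distinct phases in each population. By Eq.~\eqref{pair}, $d\log w/dt=-\sum_{\sigma,j}\ell_j^\sigma$. Differentiating Eq.~\eqref{KS} gives
\[
\partial\dot\theta_j^\sigma/\partial\theta_j^\sigma=\ell_j^\sigma+\re c_{\sigma\sigma}/N_\sigma .
\]
The terms $\ell_j^\sigma$ cancel in Liouville's formula, so the flow $\Phi_t$ satisfies
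\begin{equation}
\V(\Phi_tU)=e^{\kappa t}\,\V(U)
\label{liou}
\end{equation}
for every measurable set $U$. The frequencies and cross couplings have dropped out. For $M=1$, the corresponding trace at incoherent fixed points appears in Ref.~\cite{CEM17}.

\emph{The trace law.---}The volume $\V$ is infinite, but exponentially large amounts of it are available only near synchrony. An expanding flow must therefore go there.

\begin{theorem}\label{T1}
(a) For all parameters and almost every initial condition of Eq.~\eqref{KS},
\begin{equation}
\prod_\sigma\delta_\sigma(t)=O\big(t^{n+2}e^{-\kappa t}\big),\qquad t\to\infty .
\label{law}
\end{equation}
In particular, $\min_\sigma\delta_\sigma\to0$ exponentially if $\kappa>0$.

(b) Let $M\ge2$ and all $N_\sigma\ge3$. For any frequencies and recurrent couplings with $\kappa<0$, there are cross couplings for which all $z_\sigma\to0$ from a nonempty open set of initial conditions.
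\end{theorem}

\begin{proof}
(a) Cyclic order is preserved, so we may assume that the phases of each population are distinct and labeled in cyclic order. We first show that, for one population of size $N$ and any $L\ge1$,
\begin{equation}
\V\{\delta\ge s,\ \min d_{jk}\ge e^{-L}\}\le C L^{N-2}/s .
\label{vol1}
\end{equation}
Use one phase and the angular gaps as coordinates. Split the set according to the ordering of the gaps by size, and name them so that $g_N\ge g_1\ge\dots\ge g_{N-1}$.

For $j<N$ we have $e^{-L}\le g_j\le\pi$, and the chord over $g_j$ is at least $2g_j/\pi$. The sum $u=g_1+\dots+g_{N-1}$ is at most $2\pi(1-1/N)$. So the chord over $g_N$ is $2\sin(u/2)\ge u/C\ge g_1/C$. Hence
\[
w\le Cg_1^{-2}g_2^{-1}\cdots g_{N-1}^{-1}.
\]
Since $s\le\delta\le u\le Ng_1$, integration gives Eq.~\eqref{vol1}.

For the whole network, divide the range of each $\delta_\sigma$ into $O(L)$ dyadic intervals and multiply the bounds~\eqref{vol1}. The set where all distances are at least $e^{-L}$ and $\prod\delta_\sigma\ge p$ then has volume at most $CL^n/p$.

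Let $U_\varepsilon$ be the set of initial conditions with all distances at least $\varepsilon$. The $\ell_j$ are bounded, so at time $t$ these distances are at least $\varepsilon e^{-Ct}$. Using Eq.~\eqref{liou} and $w\ge2^{-n}$, we obtain for $t\ge1$
\[
\mathrm{Leb}\Big(U_\varepsilon\cap\Big\{\prod\delta_\sigma(t)\ge p\Big\}\Big)\le Ct^ne^{-\kappa t}/p .
\]
With $p=t^{n+2}e^{-\kappa t}$ this is summable over integer $t$. The Borel--Cantelli lemma gives Eq.~\eqref{law} at integer times, almost everywhere in $U_\varepsilon$. It extends to all times because $\log\delta_\sigma$ is Lipschitz in $t$. Finally let $\varepsilon\to0$.

(b) Put $Q=i\,\mathrm{diag}(\omega)+c/2$ and $q=\tr Q/M$, so that $\re q<0$. Choose the cross couplings by $Q_{\sigma\tau}=Q_{\tau\tau}-q$ for $\sigma\ne\tau$. Then $Q-qI$ has identical rows and zero trace, and is nilpotent. Thus $q$ is the only eigenvalue of $Q$. The order parameters obey
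\[
\dot z_\sigma=(Qz)_\sigma-\tfrac12\bar H_\sigma z^{(2)}_\sigma,
\qquad z^{(2)}_\sigma=N_\sigma^{-1}\sum_je^{2i\theta_j^\sigma}.
\]
While all $|z^{(2)}_\sigma|$ are below a small threshold, $\|z(t)\|\le Ce^{-t/C}\|z(0)\|$. Each $|z^{(2)}_\sigma|$ changes at rate $O(\|z\|)$, hence by $O(\|z(0)\|)$ in total. Evenly spaced phases have $z=z^{(2)}=0$. From nearby initial conditions the threshold is therefore never reached, and $z\to0$.
\end{proof}

Theorem~\ref{T1} accounts for a feature of the doubly desynchronized attractors in Ref.~\cite{BPM18}. The finite networks shown there have recurrent lags $1.639$ and $1.654$. Both slightly exceed $\pi/2$, so $\kappa<0$.

\emph{Two populations with recurrent coupling.---}Equation~\eqref{law} allows the populations to take turns at being synchronized. We now exclude this for $M=2$ with
\begin{equation}
c_{AB}=c_{BA}=Ke^{i\alpha},\qquad K>0,\quad|\alpha|<\pi/2 .
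\label{sym}
\end{equation}
Unequal cross lags are replaced by their mean after a shift of the phases of one population. The recurrent couplings may differ. We write $a_\sigma=\re c_{\sigma\sigma}$ and $b=K\cos\alpha$, and $\sigma'$ is the population other than $\sigma$.

If both populations are synchronized, $\phi=\theta^A-\theta^B$ obeys the Adler equation
\begin{equation}
\dot\phi=\Delta-2b\sin\phi ,
\label{adler}
\end{equation}
where $\Delta=\omega_A-\omega_B+\im(c_{AA}-c_{BB})$. The transverse rates are
\[
\ell_{A,B}(\phi)=-a_{A,B}-K\cos(\phi\mp\alpha).
\]
For $|\Delta|\le2b$, the equilibria have $e^{i\phi}=\pm x+iy$, with $y=\Delta/2b$ and $x=\sqrt{1-y^2}$. The upper sign gives the stable one when $x>0$. For $|\Delta|>2b$, the phase drifts and $e^{i\phi}$ has time average $x+iy$, with $x=0$ and $2by=\Delta-\mathrm{sgn}(\Delta)\sqrt{\Delta^2-4b^2}$. In both cases the transverse exponents are
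\begin{equation}
\begin{aligned}
\Lambda_A^\pm&=-a_A\mp bx-Ky\sin\alpha,\\
\Lambda_B^\pm&=-a_B\mp bx+Ky\sin\alpha .
\end{aligned}
\label{Lam}
\end{equation}

\begin{theorem}\label{T2}
Assume $M=2$, Eq.~\eqref{sym}, and $\kappa>0$.

(a) For all sizes and almost every initial condition, some fixed population satisfies $\limsup_{t\to\infty} t^{-1}\log\delta_\sigma\le-\kappa/2$.

(b) Assume also that $|\Delta|\ne2b$ and all $\Lambda_\sigma^\pm\ne0$. There is $N_0$, depending only on the frequencies and couplings, such that for $N_A,N_B\ge N_0$ almost every trajectory is of one of two types.

\emph{S:} Both populations synchronize. This requires $\Lambda_A^+<0$ and $\Lambda_B^+<0$.

\emph{PS:} One population has diameter $O(t^{n+2}e^{-\kappa t})$, and the other satisfies
\begin{equation}
\inf_{t\ge0}\min_{j\ne k}d_{jk}(t)>0,\qquad\sup_{t\ge0}\max_j|L_j(t)|<\infty .
\label{crit}
\end{equation}
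\end{theorem}

The proof uses an elementary averaging fact. Suppose that a continuous function $g(\phi)$ has mean at least $\gamma$ for every invariant measure of Eq.~\eqref{adler}, and let $\zeta>0$. If $\phi$ solves Eq.~\eqref{adler} on $[s,t]$ up to a sufficiently small error in $\dot\phi$, then
\begin{equation}
\int_s^tg(\phi)\,dt'\ge(\gamma-\zeta)(t-s)-C .
\label{avg}
\end{equation}
Indeed, there is $T$ such that every exact solution has mean at least $\gamma-\zeta/2$ over $[0,T]$. Otherwise a limit of occupation measures would contradict the hypothesis. Gronwall's inequality on successive blocks of length $T$ then gives Eq.~\eqref{avg}.

\begin{proof}[Proof of Theorem~\ref{T2}(a)]
By Eq.~\eqref{Lam}, $\ell_B-\ell_A$ has the same mean for all invariant measures. Name the populations so that this mean is nonnegative. Put $R=\log(\delta_B/\delta_A)$ and fix $0<\zeta<\kappa$.

While both diameters are at most $\varepsilon$, the angle $\phi=\arg(z_A\bar z_B)$ obeys Eq.~\eqref{adler} up to $O(\varepsilon)$. Moreover $\dot R=\ell_B(\phi)-\ell_A(\phi)+O(\varepsilon)$ at almost every such time, by Eq.~\eqref{pair}. For small $\varepsilon$, Eq.~\eqref{avg} gives
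\begin{equation}
R(t)\ge R(s)-\zeta(t-s)-C
\label{R}
\end{equation}
on every interval $[s,t]$ of such times. Take a trajectory with distinct phases that satisfies Eq.~\eqref{law}.

Suppose first that $\delta_A<\varepsilon$ from some time on. At later times $R\ge0$ whenever $\delta_B\ge\varepsilon$, and Eq.~\eqref{R} applies on the remaining intervals. Hence $R(t)\ge-\zeta t-C$, and
\[
\delta_A^2=\delta_A\delta_Be^{-R}=O\big(t^{n+2}e^{-(\kappa-\zeta)t}\big).
\]

Suppose instead that $\delta_A\ge\varepsilon$ at arbitrarily late times. We claim that eventually $R<0$. If $R(t_0)\ge0$ at a late time $t_0$, then $\delta_A(t_0)<\varepsilon$ by Eq.~\eqref{law}. Let $t_2$ be the next time at which $\delta_A=\varepsilon$. Equation~\eqref{law} gives $R(t_2)\le-\kappa t_2+O(\log t_2)$. Let $t_1$ be the last zero of $R$ in $[t_0,t_2]$. On $[t_1,t_2]$ we have $\delta_B\le\delta_A\le\varepsilon$, so Eq.~\eqref{R} gives $R(t_2)\ge-\zeta t_2-C$. This contradiction proves the claim. Thus eventually $\delta_B^2\le\delta_A\delta_B$.

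In either case one population contracts at rate at least $(\kappa-\zeta)/2$. Along a sequence $\zeta\to0$, one of the two populations does so infinitely often.
\end{proof}

\emph{Criticality of PS-states.---}It remains to show that the second population cannot keep approaching synchrony without reaching it, and cannot leave a single oscillator behind.

\begin{proof}[Proof of Theorem~\ref{T2}(b)]
By part (a) we may assume $\delta_{\sigma'}\to0$. Put $N=N_\sigma\ge3$, and let $\delta$ stand for either $\delta_\sigma$ or $\delta'_\sigma$. We claim that, for large $N$,
\begin{equation}
\liminf\delta=0\quad\Longrightarrow\quad\Lambda_\sigma^+<0\ \text{ and }\ \delta\to0 .
\label{trap}
\end{equation}
While $\delta$ and $\delta_{\sigma'}$ are at most $\varepsilon$, the angle $\phi=\arg(z_A\bar z_B)$ obeys Eq.~\eqref{adler} and $d\log\delta/dt=\ell_\sigma(\phi)$, both up to $O(\varepsilon+1/N)$. The constants do not depend on the sizes. Take $\varepsilon$ and $1/N$ small, and consider only times after which $\delta_{\sigma'}\le\varepsilon$. Every invariant mean of $\ell_\sigma$ lies in $[\Lambda_\sigma^+,\Lambda_\sigma^-]$, so there are three cases.

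If $\Lambda_\sigma^+>0$, then by Eq.~\eqref{avg} $\log\delta$ falls by at most $C$ on any interval where $\delta\le\varepsilon$. Hence $\liminf\delta>0$.

If $\Lambda_\sigma^-<0$, apply Eq.~\eqref{avg} to $-\ell_\sigma$. Once $\delta<\varepsilon e^{-C}$, it stays below $\varepsilon$ and tends to zero.

If $\Lambda_\sigma^+<0<\Lambda_\sigma^-$, choose small closed arcs $J_+$ and $J_-$ around the stable and unstable equilibria, with $\ell_\sigma<0$ on $J_+$ and $\ell_\sigma>0$ on $J_-$. While $\delta\le\varepsilon$, the angle $\phi$ cannot leave $J_+$ or enter $J_-$, and it spends a bounded time outside $J_+\cup J_-$. If $\phi\in J_+$ at some time when $\delta<\varepsilon$, then $\delta\to0$. Otherwise $\log\delta$ again falls by at most $C$ on each interval where $\delta<\varepsilon$, and $\liminf\delta>0$. This proves Eq.~\eqref{trap}.

If $\liminf\delta'_\sigma>0$, then Eq.~\eqref{outlier} and the remark before it give Eq.~\eqref{crit}, and Eq.~\eqref{law} gives the rate for $\delta_{\sigma'}$. This is type PS. If $\liminf\delta_\sigma=0$, then Eq.~\eqref{trap} gives type S. Applying Eq.~\eqref{trap} to each population gives the two sign conditions.

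In the remaining case, $\delta'_\sigma\to0$, $\liminf\delta_\sigma>0$, and $\Lambda_\sigma^+<0$. One oscillator then stays away from a cluster of the other $N-1$, and by continuity its label is eventually fixed. We show that this case has measure zero.

Modulo a common rotation, the trajectory approaches an invariant two-torus. Its coordinates are the phase difference $\phi$ between the two clusters and the offset $\vartheta$ of the solitary oscillator from its cluster. The vector field on this torus is $O(1/N)$-close in $C^1$ to Eq.~\eqref{adler} together with
\[
\dot\vartheta=\ell_\sigma(\phi)\sin\vartheta+h(\phi)(1-\cos\vartheta),
\]
where $h$ is $f_\sigma''$ at the cluster. In the variable $\xi=\cot(\vartheta/2)$ this reads $\dot\xi=-\ell_\sigma\xi-h$.

Above each equilibrium or periodic orbit of Eq.~\eqref{adler}, the limiting system thus has exactly two recurrent orbits. One lies at $\vartheta=0$, with exponent $\Lambda_\sigma^\pm$. The other lies at finite $\xi$, with exponent $-\Lambda_\sigma^\pm$. These orbits are hyperbolic and form the whole chain recurrent set. Hyperbolic orbits are locally maximal, and the chain recurrent set is upper semicontinuous under perturbation~\cite{Con78}. So for large $N$ it consists of their continuations.

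The limit set of our trajectory is connected and internally chain recurrent~\cite{Con78}, and it avoids $\vartheta=0$. It is therefore one of the orbits at finite $\xi$. Each of these has an expanding direction: $\phi$ above the unstable equilibrium, and $\xi$ otherwise, since $-\Lambda_\sigma^+>0$. By the center-stable manifold theorem~\cite{Shu87}, the points of the full phase space that converge to such an orbit form a null set. There are finitely many orbits and labels to consider.
\end{proof}

Equation~\eqref{crit} contains the SOQ balance. Let $\beta=\arg H_\sigma-\arg z_\sigma$. The population mean of $\ell_j$ is $-|H_\sigma z_\sigma|\cos\beta$, so
\begin{equation}
\frac1t\int_0^t|H_\sigma z_\sigma|\cos\beta\,ds=O(1/t).
\label{soq}
\end{equation}
For a stationary state with $H_\sigma z_\sigma\neq0$ this is the condition $\cos\beta=0$ of Refs.~\cite{RP07,PPM26}. Equation~\eqref{soq} holds equally if the mean fields breathe or are chaotic.

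The model of Ref.~\cite{AMS08} has $\Delta=0$ and, for lags below $\pi/2$, $a_A=a_B=a>b>0$. Its exponents $\Lambda_\sigma^\pm=-a\mp b$ are nonzero. Theorem~\ref{T2} therefore proves, at all large finite sizes, the alternative between synchrony and chimera seen in its simulations.

For a second example, take the bipartite model of Ref.~\cite{PPM26} with $0<\alpha<\pi/2$, $\Delta>2K\cos^2\alpha$, and $\Delta\neq2b$. Here $Ky\sin\alpha>bx$. Add equal recurrent couplings with $0<a<Ky\sin\alpha-bx$. Then $\Lambda_A^\pm<0<\Lambda_B^\pm$, so at large sizes almost every trajectory is of type PS.

\emph{Bipartite networks and spiking neurons.---}At $\kappa=0$ the volume is conserved, and Eq.~\eqref{law} forces no decay. Shared fluctuations break this tie. Consider two populations obeying the Stratonovich equations
\begin{equation}
d\theta_j^\sigma=f_\sigma(\theta_j^\sigma)\,dt+\sum_lh_l(\theta_j^\sigma)\circ dW_l^\sigma .
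\label{sde}
\end{equation}
The Wiener processes $W_l^\sigma$ are independent, and each acts on all members of its population. We treat two models, with arbitrary noise intensities $D_0,D_1>0$.

In the \emph{KS model}, $f_\sigma$ is as in Eq.~\eqref{KS}, with any $2\times2$ matrix $c$ such that $\kappa\ge0$. The noise functions $h_l$ are $\sqrt{D_0}$, $\sqrt{D_1}\cos\theta$, and $\sqrt{D_1}\sin\theta$.

In the \emph{QIF model}, the voltages $v=\tan(\theta/2)$ have drift $v^2+\eta_\sigma+g_\sigma s_{\sigma'}(E_\sigma-v)$. The synaptic activity is $s_\tau=N_\tau^{-1}\sum_kP(\theta_k^\tau)$, for any smooth periodic pulse $P$. The drives $\eta_\sigma$, conductances $g_\sigma$, and reversal potentials $E_\sigma$ are arbitrary. Thus
\begin{equation}
\begin{aligned}
f_\sigma(\theta)={}&1-\cos\theta+\eta_\sigma(1+\cos\theta)\\
&+g_\sigma s_{\sigma'}\big[E_\sigma(1+\cos\theta)-\sin\theta\big].
\end{aligned}
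\label{qif}
\end{equation}
The $h_l$ are $\sqrt{D_0}(1+\cos\theta)$ and $\sqrt{D_1}\sin\theta$, which describe a fluctuating current and a fluctuating conductance. There is no recurrent coupling, and we set $\kappa=0$.

In both models we now define, in It\^o form,
\[
\begin{aligned}
\ell_j&=f_\sigma'(\theta_j)+\tfrac12\textstyle\sum_lh_l(\theta_j)h_l''(\theta_j),\\
dL_j&=\ell_j\,dt+\textstyle\sum_lh_l'(\theta_j)\,dW_l^\sigma .
\end{aligned}
\]
All fields are first-harmonic, so Eqs.~\eqref{pair} and~\eqref{outlier} hold along every path. The \emph{two-unit circuit} is Eq.~\eqref{sde} with $N_A=N_B=1$. We show below that it has a unique stationary law $\nu_0$. Its transverse exponents are $\Lambda_\sigma=\int\ell^\sigma d\nu_0$.

We say that a nonnegative process $X$ \emph{persists} if, almost surely,
\[
\lim_{\varepsilon\to0}\ \limsup_{t\to\infty}\ \frac1t\int_0^t\mathbf 1\{X(s)\le\varepsilon\}\,ds=0 .
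\]

\begin{theorem}\label{T3}
In both models,
\begin{equation}
\Lambda_A+\Lambda_B<-\kappa\le0 .
\label{sum2}
\end{equation}
For all sizes and every initial condition, the following hold.

(a) If $\Lambda_\sigma<0$, then almost surely $\delta_\sigma\to0$ exponentially. By Eq.~\eqref{sum2}, this applies to at least one population.

(b) If $\Lambda_\sigma>0$ and $\delta_\sigma(0)>0$, then $\delta_\sigma$ persists.

(c) If $\Lambda_\sigma>0$, there is $N_0$, depending only on the two-unit circuit, with the following property. If $N_\sigma\ge N_0$ and the initial phases of population $\sigma$ are distinct, then $\min_{j\ne k}d_{jk}$ persists in that population, and almost surely $L_j(t)/t\to0$ for each of its members.
\end{theorem}

Part (c) says that the transverse exponent of the desynchronized population is exactly zero. In contrast, an uncoupled population under common noise has a negative exponent~\cite{TT04,BPMC12}. The competition between common noise and coupling within a single population was studied in Ref.~\cite{PGRP16}. Our proof adapts the relative-entropy argument for stochastic flows~\cite{Bax89} and persistence methods from mathematical ecology~\cite{Ben18,HN18}.

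\emph{A sum rule for stationary states.---}For a first-harmonic function $e$, let $X_e^\sigma$ be the vector field that moves each phase of population $\sigma$ with velocity $e(\theta_j)$. These fields generate the action of the M\"obius group on each population. The stochastic flow $\Phi_t$ preserves the orbits of this action~\cite{MMS09}. We need two properties of the noise.

(i) \emph{Transition probabilities have smooth densities on each orbit.} In the KS model the noise fields span the tangent space of the orbit. In the QIF model the drift equals $X^A_{1-\cos}+X^B_{1-\cos}$ plus a combination of noise fields with smooth coefficients. Its bracket with $X^\sigma_{\sin}$ is $\pm X^\sigma_{1-\cos}$ modulo noise fields. H\"ormander's condition therefore holds~\cite{Hor67,IK74}.

(ii) \emph{For each $\varepsilon>0$, the probability that all phases are within $\varepsilon$ of $\pi$ at time $1$ has a positive lower bound over initial conditions.} The function $1+\cos\theta$ lies in the span of the $h_l$, and its flow carries every phase to $\pi$. A short, strong control in this direction just before time 1 reaches the target. The probability is then positive by the support theorem~\cite{SV72}. It is lower semicontinuous in the initial condition, and the torus is compact.

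By (i), the two-unit circuit is strong Feller, so distinct ergodic stationary laws have disjoint supports. By (ii), each support contains $(\pi,\pi)$. Hence $\nu_0$ is unique.

\begin{lemma}\label{L1}
Let $\nu$ be an ergodic stationary law of Eq.~\eqref{sde}, and let $\mathcal S$ be the set of populations with $\delta_\sigma=0$ $\nu$-almost surely. Then
\begin{equation}
\kappa+\sum_{\sigma\in\mathcal S}\int\ell^\sigma\,d\nu<0 .
\label{sum}
\end{equation}
\end{lemma}

\begin{proof}
Orbits are distinguished by finitely many invariants: coincidences of phases, cyclic order, and cross ratios. So $\nu$ is carried by one orbit. On it, each population is parametrized by one, two, or three of its distinct phases. Give these three cases the volumes
\[
d\theta,\qquad\frac{d\theta_1d\theta_2}{d_{12}^2},\qquad\frac{d\theta_1d\theta_2d\theta_3}{d_{12}d_{23}d_{31}},
\]
and let $\V$ now be the product over the two populations. By (i), $d\nu=\rho\,d\V$ for some density $\rho$.

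The divergence of $X_e^\sigma$ is $e'(\theta)$ if $\sigma\in\mathcal S$. Otherwise it is zero, by Eq.~\eqref{trig}. Write the drift as $\sum_{\sigma,e}u_e^\sigma X_e^\sigma$, with $e\in\{1,\cos,\sin\}$. Its divergence contains the further term
\[
\sum_{\sigma,e}X_e^\sigma u_e^\sigma=\sum_{\sigma,j,e}e(\theta_j^\sigma)\frac{\partial u_e^\sigma}{\partial\theta_j^\sigma}=\kappa .
\]
For the KS model this is the calculation before Eq.~\eqref{liou}. For the QIF model, $u_e^\sigma$ does not depend on population $\sigma$. The Jacobian of $\Phi_t$ with respect to $\V$ is therefore
\[
J_t=\exp\Big[\kappa t+\sum_{\sigma\in\mathcal S}L^\sigma(t)\Big].
\]

Draw the initial state $\Theta$ from $\nu$, and put
\[
Y=\rho(\Phi_t\Theta)J_t(\Theta)/\rho(\Theta).
\]
Stationarity gives $0<Y<\infty$ almost surely, and a change of variables gives $\E Y\le1$.

For finite random variables $U$ and $U'$ with the same law,
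\begin{equation}
\E(U'-U)^+=\E(U'-U)^- .
\label{cob}
\end{equation}
This follows by truncating both variables at $\pm k$ and using monotone convergence. Apply it to $U=\log\rho(\Theta)$ and $U'=\log\rho(\Phi_t\Theta)$. Their difference is at most $Y+|\log J_t|$, so it is integrable and has mean zero. Hence
\[
\E\log J_t=\E\log Y\le\E Y-1\le0 .
\]
The left side is $t$ times the left side of Eq.~\eqref{sum}.

Suppose that it vanishes. Then $Y=1$ almost surely, for every $t$. Both $\rho$ and $(\rho\circ\Phi_t)J_t$ integrate to one, so they agree $\V$-almost everywhere. Thus almost every realization of $\Phi_t$ preserves $\nu$. For smooth $\psi$, the process $\int\psi\circ\Phi_t\,d\nu$ is then constant. By It\^o's formula its martingale part is
\[
\sum_{\sigma,l}W_l^\sigma(t)\int X^\sigma_{h_l}\psi\,d\nu ,
\]
so all these integrals vanish.

In particular, the law $\nu_1$ of $\theta_1^A$ satisfies $\int(1+\cos\theta)\psi'\,d\nu_1=0$ for every smooth periodic $\psi$. So $(1+\cos\theta)\,d\nu_1$ is a multiple of $d\theta$. The multiple is zero because $1/(1+\cos\theta)$ is not integrable. Hence $\nu_1$ is concentrated at $\pi$, which contradicts (i).
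\end{proof}

Taking $\nu=\nu_0$ proves Eq.~\eqref{sum2}. Taking $\mathcal S=\{A\}$ shows that, whatever stationary state a desynchronized population B adopts, the synchrony of A is transversally stable. This is the stochastic counterpart of the identity $\lambda=\lambda_++\lambda_-$ of Ref.~\cite{PPM26}.

\emph{Selection of the synchronization mode.---}We now pass from stationary laws to individual paths.

\begin{proof}[Proof of Theorem~\ref{T3}(a)]
Let $\Lambda_A<0$, and let $F=\{\delta_A=0\}$. An ergodic stationary law on $F$ either is $\nu_0$ or has $\mathcal S=\{A\}$. By Lemma~\ref{L1}, $\int\ell^Ad\nu<0$ in both cases, and hence for every stationary law on $F$.

It follows that $\sup_F\E L^A(T)<0$ for some $T$. Otherwise a limit of mean occupation measures would be a stationary law on $F$ with $\int\ell^Ad\nu\ge0$. The variables $L_j(T)$ have uniformly Gaussian tails, so $\sup_F\E e^{pL^A(T)}<1$ for some small $p>0$. By continuity in the initial condition, there are $\varepsilon>0$ and $q\in(0,1)$ such that
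\[
\E\exp\big[p\max\nolimits_jL_j^A(T)\big]\le q\qquad\text{if }\delta_A(0)\le\varepsilon .
\]

By Eq.~\eqref{pair}, the sequence $q^{-k}\delta_A(kT)^p$, stopped when $\delta_A(kT)>\varepsilon$, is a nonnegative supermartingale. If $\delta_A(0)\le2^{-1/p}\varepsilon$, then with probability at least $1/2$ it is never stopped and stays bounded. The oscillation of $L_j$ over $[kT,(k+1)T]$ is almost surely $o(k)$. Together with (ii), this shows that the event
\[
\limsup_{t\to\infty}t^{-1}\log\delta_A(t)\le(\log q)/(pT)
\]
has probability bounded below by a positive constant over all initial conditions. The event is invariant under time shifts. By the Markov property and L\'evy's zero--one law, it has probability one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}(b,c)]
Let $\Lambda_B>0$. Then $\Lambda_A<0$, and A synchronizes. Almost surely, every weak limit point $\nu$ of the occupation measures of the path is stationary~\cite{Ben18} and carried by $F$. These limit points form a compact set. To prove that a continuous nonnegative function persists, it therefore suffices to show that each $\nu$ gives its zero set no mass.

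Let $U=\frac12\log\sum d_{jk}^2$, where the sum runs over all pairs in B for part (b), and over a single pair for part (c). In each case $U(0)$ is finite. Let $Z=\{U=-\infty\}$. By Eq.~\eqref{pair} and It\^o's formula, $U$ has bounded drift and diffusion coefficients, continuous off $Z$. Its drift is a weighted mean of the $(\ell_j+\ell_k)/2$ plus weighted variances of the $[h_l'(\theta_j)+h_l'(\theta_k)]/2$. It thus extends continuously to $Z$, where it equals the common rate $\ell_j$ of the coinciding phases.

Choose a smooth $\chi$ with $\chi(u)=u$ for $u\le0$ and $\chi$ constant for $u\ge1$. For integer $r$, the drift of $\chi(U+r)$ is continuous on the whole torus. It is bounded uniformly in $r$ and tends pointwise to $\ell_j\mathbf 1_Z$ as $r\to\infty$. The process $\chi(U+r)$ is bounded above, and its martingale part is almost surely $o(t)$. Its drift therefore has nonpositive mean under each $\nu$. Letting $r\to\infty$ gives
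\begin{equation}
\int_Z\ell_j\,d\nu\le0 .
\label{bdry}
\end{equation}
The flow preserves $Z$ and its complement. So if $\nu(Z)>0$, the conditioned law $\nu(\,\cdot\,|Z)$ is stationary.

In part (b) this conditioned law is $\nu_0$. Equation~\eqref{bdry} reads $\nu(Z)\Lambda_B\le0$, so $\nu(Z)=0$.

In part (c), Eq.~\eqref{outlier} holds on the support of $\nu$. Under $\nu(\,\cdot\,|Z)$, at least $N_B-1$ phases of B therefore equal $\theta_j^B$. For any stationary law on $F$ with this property, the drift of $(\theta^A,\theta_j^B)$ and the rate $\ell_j$ differ by $O(1/N_B)$ from those of the two-unit circuit. As $N_B\to\infty$, every limit of the laws of this pair is stationary for the circuit, and so equals $\nu_0$. Hence the mean of $\ell_j$ tends to $\Lambda_B>0$, uniformly over these laws. For $N_B\ge N_0$, Eq.~\eqref{bdry} then forces $\nu(Z)=0$ for every pair, so $\min d_{jk}$ persists.

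Finally, $\log d_{jk}$ is $\nu$-almost surely finite. Applying Eq.~\eqref{cob} to its values at two times gives $\int(\ell_j+\ell_k)\,d\nu=0$ for all $j\ne k$. With $N_0\ge3$ this implies $\int\ell_j\,d\nu=0$ for every $j$. Since this holds for every limit point $\nu$, we have $L_j(t)/t\to0$.
\end{proof}

\emph{Phase diagram.---}For the KS model with Eq.~\eqref{sym}, the exponents are explicit. In the two-unit circuit, $\phi$ obeys Eq.~\eqref{adler} with additive noise of diffusion coefficient $D=D_0+D_1$. The moments $u_k=\langle e^{ik\phi}\rangle$ satisfy $b(u_{k-1}-u_{k+1})=(Dk-i\Delta)u_k$ for $k\geq1$. The bounded solution of this classical recurrence~\cite{Ris89} is given by modified Bessel functions, and
\begin{equation}
\begin{aligned}
\Lambda_{A,B}={}&-a_{A,B}-\tfrac12D_1\\
&-K\re\left[e^{\mp i\alpha}\frac{I_{1-i\Delta/D}(2b/D)}{I_{-i\Delta/D}(2b/D)}\right].
\end{aligned}
\label{bessel}
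\end{equation}
The zeros of Eq.~\eqref{bessel} separate S from PS at every network size.

As $D\to0$, the law of $\phi$ concentrates on the stable motion of Eq.~\eqref{adler}~\cite{Ris89}, so $\Lambda_\sigma\to\Lambda_\sigma^+$. Consider the bipartite case with $\Delta>0$ and $0<\alpha<\pi/2$. At weak noise, A always synchronizes. Population B synchronizes if $\Delta<2K\cos^2\alpha$, and its spread persists if $\Delta>2K\cos^2\alpha$. The line on which Ref.~\cite{PPM26} found a local instability of S thus becomes a global boundary. In its region of bistability, weak shared noise almost surely selects S.

PS also occurs in the QIF model. Let $P$ be even, with mean $1$ and with $P\cos\theta$ of mean $-p\ne0$, and let $g_A,g_B>0$. Replace $\eta_\sigma,g_\sigma,D_l$ by $1+\epsilon\eta_\sigma,\epsilon g_\sigma,\epsilon D_l$. As $\epsilon\to0$, any limit of $\nu_0$ is invariant under a common rotation of both phases. Testing stationarity on functions of $\phi$ shows that its $\phi$-marginal is stationary for the averaged equation.

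Averaging Eq.~\eqref{qif} gives Eq.~\eqref{KS} with $\omega_\sigma=\eta_\sigma+g_\sigma E_\sigma$ and $c_{\sigma\sigma'}=-pg_\sigma(1+iE_\sigma)$; compare Ref.~\cite{PPM26}. So $\phi$ has drift $\Delta-\im(me^{i\phi})$, where $m=\bar c_{AB}+c_{BA}$, and diffusion coefficient $(3D_0+D_1)/2$. Moreover
\[
\Lambda_B/\epsilon\to-\re\big(c_{BA}\langle e^{i\phi}\rangle\big)-\tfrac14(D_0+D_1).
\]
For $\Delta>|m|$ the noiseless phase drifts, with $\langle me^{i\phi}\rangle=i(\Delta-\sqrt{\Delta^2-|m|^2})$. Therefore
\begin{equation}
\lim_{D_0,D_1\to0}\ \lim_{\epsilon\to0}\frac{\Lambda_B}{\epsilon}
=\frac{p^2g_Ag_B\,(E_A+E_B)}{\Delta+\sqrt{\Delta^2-|m|^2}} .
\end{equation}
In this regime of weak coupling and weaker noise, if $E_A+E_B>0$, the faster neurons synchronize and the slower ones stay desynchronized.

\emph{Conclusions.---}In KS networks of identical-oscillator populations, the trace of the coupling matrix sets the growth of the invariant phase volume. When $\kappa>0$, this alone prevents all populations from staying desynchronized, for almost every initial condition. Under the hypotheses of Theorem~\ref{T2}(b), the only alternative to the synchrony of both populations is a chimera whose incoherent part is critical, as Ref.~\cite{PPM26} suggested. With shared noise, bipartite KS and QIF networks of any size synchronize at least one population, and a circuit of two units determines the mode whenever its exponents are nonzero.

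The proofs require identical units within each population, first-harmonic responses, and instantaneous mean-field coupling. We have not computed $N_0$, and below it we do not exclude states with one solitary oscillator. Theorem~\ref{T2} does not say which population synchronizes in a chimera, and criticality need not mean that the motion is quasiperiodic. We have also not classified the noiseless case $\kappa=0$, or decided for $M\ge3$ when the synchronized population is eventually fixed.

\end{document}
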